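\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{babel}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{{\rm d}}
\newcommand{\es}{\mathfrak{e}}
\newcommand{\md}{\mathfrak{m}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\U}{\mathcal{U}}

\begin{document}
\title{Long-Horizon Optimal Transport Through a Turnpike:\\ Triangular Asymptotics in Koopman Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal transport over a smooth nonlinear discrete time system, possibly underactuated, as the horizon $N$ grows. We assume that the Lagrangian grows at least quadratically away from an equilibrium with controllable linearization, and that the dynamics and the Pontryagin map are invertible. The marginals are absolutely continuous, compactly supported, and joined to the equilibrium by trajectories. All couplings then have the same cost up to an exponentially small error. We show that the optimal one is nevertheless asymptotically explicit: it is a block Knothe--Rosenblatt rearrangement between Koopman coordinates of the forward and backward optimal regulators, ordered from the slowest mode to the fastest. Resonances and Jordan blocks are allowed. The error is exponentially small for densities of bounded variation whose supports avoid the null sets on which the regulators are singular. For such densities, and a diagonalizable nonresonant closed loop, we also find how accurately the Bellman dual must be solved. The greedy controller asymptotically places the modes of modulus $\rho$ correctly if the duality gap is $o(\rho^N)$, and no fixed multiple of $\rho^N$ suffices.
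\end{abstract}

\section{Introduction}

Dynamical optimal transport asks how to steer one probability distribution to another through a control system at least cost \cite{BB}. For a linear system with quadratic Lagrangian, a linear change of variables reduces it to Brenier's problem \cite{HPR,CGP}. For nonlinear systems there is a theory of existence and duality, in continuous time \cite{BeBu,AL} and in discrete time \cite{EGB,TLD,WR}, but it says little about what the optimal map looks like.

In discrete time, Wu and Rantzer \cite{WR} write the dual problem as a maximization over solutions of the Bellman equation, and they give a splitting method for fully actuated systems. They point to two obstacles. The optimization must be carried out on a grid of the whole state space, and a nearly optimal value function need not yield a good controller. Behind these lie two structural questions. Does the optimal transport of a nonlinear system decompose into small problems? How accurate must the value function be?

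We answer both for long horizons, for systems whose optimal trajectories spend most of their time near an equilibrium. This behavior is called the turnpike property. It is well understood for single trajectories \cite{DGSW,TZ}, and has recently been established for mean field control problems \cite{BCST}. It does not identify the optimal transport. Indeed, it implies that the cost of going from $x$ to $y$ tends to a sum $V^+(x)+V^-(y)$, for which every coupling is optimal. The optimizer is selected by exponentially small terms of several different orders.

The closest earlier result is due to Carlier, Galichon and Santambrogio \cite{CGS}; see also \cite{Bon}. They prove that the optimal maps for the static cost $\sum_j\epsilon_j|x_j-y_j|^2$ tend to the Knothe--Rosenblatt rearrangement when $\epsilon_{j+1}/\epsilon_j\to0$. We use their idea of rearranging one block conditionally on the earlier ones. Their theorem does not apply to a control cost, in which the nonlinear corrections of a slow mode can be far larger than the leading term of a fast mode. For the static quadratic cost, error bounds for approximate optimal maps and plans are given in \cite{LN,Ruan}.

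This paper makes three contributions, under Assumptions H1--H3 below.
\begin{enumerate}
\item \textbf{Asymptotic solution}: The optimal map is asymptotic to a triangular map in coordinates that depend only on the system and the Lagrangian (Theorem~\ref{thm:main}). If the regulator poles are real with distinct moduli, this map consists of scalar monotone rearrangements.
\item \textbf{Exact factorization of the cost}: The cost is a min-plus product of two factors independent of the horizon and one factor in which the modes are separated (Proposition~\ref{prop:factor}). This removes the difficulty described above.
\item \textbf{Accuracy needed to extract the controller}: For a diagonalizable nonresonant closed loop, and marginals satisfying the regularity assumption H4, we determine the sharp order of the duality gap that each mode tolerates (Theorem~\ref{thm:greedy}).
\end{enumerate}

\emph{Notations and terminologies:} For a vector split into blocks $a=(a_1,\dots,a_J)$, put $a_{<j}=(a_1,\dots,a_{j-1})$, and define $a_{\le j}$ likewise. The norm of a measure is its total variation, and $S_\#\mu$ is a pushforward. The symbol $\es$ denotes any quantity bounded by $C\vartheta^N$, where $C$ and $\vartheta<1$ depend only on the system, the Lagrangian and the marginals. The product of $\es$ and a polynomial in $N$ is again $\es$.

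\section{Theoretical foundations}

\subsection{The problem}

Consider the system $x_{k+1}=f(x_k,u_k)$, with $x_k\in\R^n$ and $u_k\in\R^m$, and the cost
\[
c_N(x,y)=\inf\Big\{\sum_{k=0}^{N-1}L(x_k,u_k):\ x_0=x,\ x_N=y\Big\}.
\]

\textbf{Assumption H1}: The maps $f$ and $L$ are $C^\infty$, $f(0,0)=0$, $L(0,0)=0$, and $L(x,u)\ge\alpha(|x|^2+|u|^2)$ for some $\alpha>0$. Each $f(\cdot,u)$ is a diffeomorphism of $\R^n$. The pair $(A,B)=(f_x,f_u)(0,0)$ is controllable.

\textbf{Assumption H2}: For each $(x,\lambda)\in\R^{2n}$, the Pontryagin relations
\begin{equation}\label{eq:pmp}
x^+=f(x,u),\qquad \lambda=f_x^\top\lambda^+-L_x,\qquad f_u^\top\lambda^+=L_u
\end{equation}
have a unique solution $(u,x^+,\lambda^+)$. It is smooth in $(x,\lambda)$, and the Pontryagin map $\Phi(x,\lambda)=(x^+,\lambda^+)$ is a diffeomorphism of $\R^{2n}$.

Section~\ref{sec:ex} verifies H2 for systems $x_{k+1}=f_0(x_k)+Bu_k$ with any input matrix $B$. Let $\mathcal D^+$ be the set of states that can be steered to $0$ in finitely many steps, and $\mathcal D^-$ the set of states reachable from $0$.

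\textbf{Assumption H3}: The probability measures $\mu$ and $\nu$ are absolutely continuous, with compact supports $X\subset\mathcal D^+$ and $Y\subset\mathcal D^-$.

\begin{problem}[Kantorovich problem]\label{pb:K}
Find $\mathcal K_N=\min_\pi\int c_N\,\dd\pi$, where $\pi$ has marginals $\mu$ and $\nu$.
\end{problem}

\begin{problem}[Bellman dual, after \cite{WR}]\label{pb:B}
For $\psi\in C(Y)$, let $v_N=\psi$ on $Y$ and $v_N=+\infty$ elsewhere, and put
\begin{equation}\label{eq:bellman}
v_k(x)=\min_u\{L(x,u)+v_{k+1}(f(x,u))\}.
\end{equation}
Maximize $\int v_0\,\dd\mu-\int\psi\,\dd\nu$ over $\psi$.
\end{problem}

Thus $v_0(x)=\min_{y\in Y}\{c_N(x,y)+\psi(y)\}$. We shall see that $c_N$ is continuous on $X\times Y$ for large $N$. By Kantorovich duality \cite[Theorem 5.10]{Vil}, both problems then have solutions and the same value.

\subsection{Koopman coordinates}

The relations \eqref{eq:pmp} give
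\begin{equation}\label{eq:exact}
\lambda^{+\top}\dd x^+-\lambda^\top\dd x=\dd L,
\end{equation}
so $\Phi$ is symplectic. It fixes the origin. We call the eigenvalues of $D\Phi(0)$ inside the unit disc the \emph{poles}. They are the closed loop poles of the linear quadratic regulator for $(A,B)$ and the quadratic part of $L$. Let
\[
1>\rho_1>\dots>\rho_J>0
\]
be their distinct moduli, and split $\R^n$ into $J$ blocks accordingly. Give each variable of block $j$ the weight $\rho_j$, and give a monomial the product of the weights of its factors. A polynomial $F(q,p)$ is \emph{balanced} if the $q$-part and the $p$-part of each of its monomials have equal weights.

\begin{lem}\label{lem:nf}
Under H1--H2, the origin is a hyperbolic fixed point of $\Phi$, and its stable and unstable subspaces are transversal to $\{x=0\}$. There are $C^4$ local coordinates $(q,p)$ centered at the origin such that $\lambda^\top\dd x-p^\top\dd q$ is closed and $\Phi$ reads
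\begin{equation}\label{eq:nf}
q^+=\partial_pF(q,p^+),\qquad p=\partial_qF(q,p^+).
\end{equation}
Here $F$ is a balanced polynomial, equal to $p^\top\Lambda q$ plus terms of degree at least three. The matrix $\Lambda={\rm diag}(\Lambda_1,\dots,\Lambda_J)$ is real, $\|\Lambda\|<1$, and the eigenvalues of $\Lambda_j$ are the poles of modulus $\rho_j$.
\end{lem}

This is a version of the Birkhoff--Sternberg normal form; see the Appendix. The stable manifold $\{p=0\}$ carries the forward dynamics $G(q)=\partial_pF(q,0)$. The unstable manifold $\{q=0\}$ carries the backward dynamics $H(p)=\partial_qF(0,p)$. Since $F$ is balanced,
\begin{equation}\label{eq:GH}
G(q)_j=\Lambda_jq_j+(\text{polynomial in }q_{<j}),\qquad
H(p)_j=\Lambda_j^\top p_j+(\text{polynomial in }p_{<j}),
\end{equation}
and every monomial here has weight $\rho_j$. The poles are \emph{nonresonant} if no $\rho_j$ is a product of two or more of the $\rho_i$, repetitions allowed. In that case $G$ and $H$ are linear.

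For $q,p\in\R^n$, let $\chi^+(q)$ and $\chi^-(p)$ be the state components of $\Phi^{-k}(G^k(q),0)$ and $\Phi^{k}(0,H^k(p))$. These are defined, and independent of $k$, for large $k$. Let $V^+(x)$ be the least cost $\sum_{k\ge0}L(x_k,u_k)$ of a trajectory with $x_0=x$. Let $V^-(y)$ be the least cost $\sum_{k<0}L(x_k,u_k)$ of a trajectory with $x_0=y$.

\begin{prop}\label{prop:coord}
Under H1--H2, there are open sets $\Omega^\pm\subset\mathcal D^\pm$ with $\mathcal D^\pm\setminus\Omega^\pm$ of measure zero, and maps $\xi:\Omega^+\to\R^n$, $\eta:\Omega^-\to\R^n$ that are $C^4$ diffeomorphisms onto their images, with the following property. For $x\in\Omega^+$ and $y\in\Omega^-$, the unique trajectories attaining $V^+(x)$ and $V^-(y)$ are, respectively,
\[
x_k=\chi^+(G^k(\xi(x))),\qquad x_{-k}=\chi^-(H^k(\eta(y))),\qquad k\ge0 .
\]
In particular $\chi^+\circ\xi={\rm Id}$ and $\chi^-\circ\eta={\rm Id}$.
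\end{prop}

The proof is in Section~\ref{sec:factor}. In the nonresonant case, $\xi$ linearizes the optimal regulator, so its components span principal Koopman eigenfunctions, generalized ones if there are Jordan blocks \cite{LM,KR}. The same holds for $\eta$ in reversed time. We call $\xi$ and $\eta$ \emph{Koopman coordinates} in the resonant case too.

\subsection{The main theorem}

Let $\bar\mu,\bar\nu$ be absolutely continuous probability measures with compact supports, and let $P={\rm diag}(P_1,\dots,P_J)$ be invertible. Write $\bar\mu_\sigma$ for the conditional law of $a_j$ given $a_{<j}=\sigma$ under $\bar\mu$, and similarly $\bar\nu_\tau$. The \emph{triangular map} $K^P$ from $\bar\mu$ to $\bar\nu$ is defined one block at a time: $K^P_j(\sigma,\cdot)$ is the map that maximizes $\E[b_j^\top P_ja_j]$ among couplings of $\bar\mu_\sigma$ and $\bar\nu_\tau$, where $\tau=K^P_{<j}(\sigma)$.

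By Brenier's theorem and measurable selection \cite[Theorem 9.4, Corollary 5.22]{Vil}, $K^P$ is well defined almost everywhere, sends $\bar\mu$ to $\bar\nu$, and has a triangular inverse. The map $P_j^\top K_j^P(\sigma,\cdot)$ is the gradient of a convex function and is injective almost everywhere. Hence
\begin{equation}\label{eq:strict}
\big(K_j^P(\sigma,a_j)-K_j^P(\sigma,a_j')\big)^\top P_j(a_j-a_j')>0
\end{equation}
for distinct $a_j,a_j'$ in a set of full $\bar\mu_\sigma$-measure. For scalar blocks with $P_j>0$, $K^P$ is the classical Knothe--Rosenblatt rearrangement.

The next assumption is used only where it is named.

\textbf{Assumption H4}: $X\subset\Omega^+$, $Y\subset\Omega^-$, and the densities of $\mu$ and $\nu$ have bounded variation on $\R^n$.

\begin{thm}\label{thm:main}
Assume H1--H3. For large $N$, Problem~\ref{pb:K} has a unique solution, and it is induced by a map $S_N$. Let $K_N$ be the triangular map from $\xi_\#\mu$ to $\eta_\#\nu$ with $P=\Lambda^N$. Then:

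1) As $N\to\infty$,
\begin{equation}\label{eq:main}
\int\big|S_N-\chi^-\circ K_N\circ\xi\big|\,\dd\mu\longrightarrow0 .
\end{equation}

2) Under H4, the integral in \eqref{eq:main} is at most $C\vartheta^N$ for some $\vartheta<1$.

3) If $\Lambda$ is diagonalizable over $\mathbb C$, then $S_N$ converges in $L^1(\mu)$ if and only if all poles are positive real numbers. In that case $K_N$ does not depend on $N$.
\end{thm}

\begin{rem}
By \eqref{eq:GH}, two states have the same $\xi_{\le j}$ exactly when their regulator trajectories satisfy $\limsup_k|x_k-x_k'|^{1/k}<\rho_j$. So the optimal transport first matches the leaves of the coarsest strong stable foliation with their backward counterparts, and then repeats this inside each pair of leaves. A scalar block with a negative pole is sorted in increasing order for even $N$ and in decreasing order for odd $N$.
\end{rem}

\section{Factorization of the cost}\label{sec:factor}

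Put $\Delta={\rm diag}(\rho_1I,\dots,\rho_JI)$, $R=\Delta^{-1}\Lambda$, $\bar G=\Delta^{-1}G$ and $\bar H=\Delta^{-1}H$. Both $G$ and $H$ commute with $\Delta$. The spectrum of $R$ lies on the unit circle, so $\|R^k\|$ grows at most polynomially in $|k|$. Induction on the blocks in \eqref{eq:GH} shows that $\bar G^k$ and $\bar H^k$, $k\in\mathbb Z$, are polynomial maps of bounded degree whose coefficients grow at most polynomially in $|k|$.

Controllability and the implicit function theorem give
\begin{equation}\label{eq:small}
c_M(x,y)\le C(|x|^2+|y|^2)\quad\text{for }x,y\text{ near }0,\ M\ge2n:
\end{equation}
go to $0$ in $n$ steps, wait, and leave in $n$ steps. Inputs that steer $x$ to $0$ steer nearby states close to $0$, and the same is true backward in time. Therefore $\mathcal D^\pm$ are open. Fix compact neighborhoods $X'\subset\mathcal D^+$ of $X$ and $Y'\subset\mathcal D^-$ of $Y$. The same argument gives $c_N\le C_0$ on $X'\times Y'$ for large $N$. Minimizing trajectories exist because $L$ is coercive.

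\begin{prop}\label{prop:factor}
There are an integer $k_0$, a closed cube $\Q\subset\R^n$ centered at $0$, and bounded functions $\U^+$ on $X'\times\Q$ and $\U^-$ on $Y'\times\Q$, all independent of $N$, such that for large $N$ and $M=N-2k_0$,
\begin{equation}\label{eq:factor}
c_N(x,y)=\min_{a,b\in\Q}\{\U^+(x,a)-F_M(a,b)+\U^-(y,b)\}\quad\text{on }X'\times Y'.
\end{equation}
Here $\|F_M\|_{C^2(\Q^2)}=\es$, and for every $j$,
\begin{equation}\label{eq:grad}
\partial_{a_j}F_M=\rho_j^M\big(\bar H^M(b)_j+\es\big),\qquad
\partial_{b_j}F_M=\rho_j^M\big(\bar G^M(a)_j+\es\big).
\end{equation}
\end{prop}

The point of \eqref{eq:grad} is that the error in each block is small relative to the scale of that block.

\begin{IEEEproof}
\emph{Step 1). Two generating functions.} The tangent space of $\{x=0\}$ at the origin is Lagrangian, and it is transversal to $\{p=0\}$ and $\{q=0\}$. It therefore has the form $q=\Gamma p$, with $\Gamma$ symmetric and invertible. Fix $\beta$ such that $\Gamma+\beta I$ and $\Gamma^{-1}+\beta I$ are positive definite, and put
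\[
a=q+\beta p,\qquad b=p+\beta q .
\]
Then $(x,a)$ and $(x,b)$ are both coordinate systems near the origin of $\R^{2n}$. Define $U^+(x,a)$ and $U^-(x,b)$ by $U^\pm(0,0)=0$ and
\begin{equation}\label{eq:U}
\dd U^+=p^\top\dd a-\lambda^\top\dd x,\qquad \dd U^-=q^\top\dd b+\lambda^\top\dd x .
\end{equation}
These forms are closed by Lemma~\ref{lem:nf}. At the origin, $\partial_a^2U^+=(\Gamma+\beta I)^{-1}$ and $\partial_b^2U^-=(\Gamma^{-1}+\beta I)^{-1}$. So near the origin both functions are uniformly convex in their second arguments.

\emph{Step 2). Orbits near the equilibrium.} In this step, subscripts on $q$ and $p$ denote time. We use Shilnikov's boundary value problem \cite{Shi}. Fix $\theta\in(\|\Lambda\|,1)$. Take $r_0$ so small that the ball $\max(|q|,|p|)\le r_0$ lies in the domains above, and that $\partial_qF$ and $\partial_pF$ are $\theta$-Lipschitz for this norm on the corresponding complex ball.

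Prescribe $q_0$ and $p_M$ in the ball. Equations \eqref{eq:nf} for $M$ consecutive steps are the fixed point equation of a contraction in the supremum norm. Hence exactly one orbit segment in the ball has these data, and it depends holomorphically on them. Since $\partial_pF(0,p)=\partial_qF(q,0)=0$,
\begin{equation}\label{eq:decay}
|q_k|\le\theta^kr_0,\qquad |p_k|\le\theta^{M-k}r_0 .
\end{equation}

Put $\bar q_k=\Delta^{-k}q_k$. Each monomial in block $j$ of $\partial_pF(q,p)-G(q)$ contains a factor of $p$. As $F$ is balanced, its $q$-part has weight at most $\rho_j\rho_1\le\rho_j\theta$. With \eqref{eq:decay}, this gives
\[
\bar q_{k+1}=\bar G(\bar q_k)+O\big(\theta^M(1+|\bar q_k|)^{\deg F}\big).
\]
Let $z_k=\bar G^{-k}(\bar q_k)$. As long as $|z_k|\le2r_0$, the vector $\bar q_k$ is polynomially bounded in $M$, and so $|z_{k+1}-z_k|=\es$. By induction, $z_M=q_0+\es$. The argument for $p$ is symmetric, and we obtain
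\begin{equation}\label{eq:ends}
q_M=\Delta^M(\bar G^M(q_0)+\es),\qquad p_0=\Delta^M(\bar H^M(p_M)+\es).
\end{equation}

Call $a=q_0+\beta p_0$ the \emph{entry label} of the segment and $b=p_M+\beta q_M$ its \emph{exit label}. By \eqref{eq:decay} and Cauchy's estimates, $(p_0,q_M)$ is $\es$ in $C^1$, as a function of $(q_0,p_M)$ in the ball of radius $r_0/2$. Thus $(q_0,p_M)\mapsto(a,b)$ differs from the identity by $\es$ in $C^1$. If $\Q$ is small and $M$ is large, each $(a,b)\in\Q^2$ labels exactly one segment with data in this smaller ball. Using that segment, define
\[
F_M(a,b)=U^+(x_0,a)+U^-(x_M,b)-\sum_{k=0}^{M-1}L(x_k,u_k).
\]
Then $F_M(0,0)=0$. By \eqref{eq:exact} and \eqref{eq:U}, $\dd F_M=p_0^\top\dd a+q_M^\top\dd b$. This proves the $C^2$ bound, and \eqref{eq:ends} gives \eqref{eq:grad}.

\emph{Step 3). Local factorization.} Choose $\Q$ and $r_1$ so small that $U^\pm(x,\cdot)$ are defined and uniformly convex on $\Q$ for $|x|\le r_1$. Consider a minimizer for $c_M(x,y)$ with $|x|,|y|\le r_1$. By \eqref{eq:small} and H1, its states and inputs are $O(r_1)$. For small $r_1$, its linearization over any $n$ consecutive steps is uniformly controllable. Hence it has unique Lagrange multipliers $\lambda_k$ satisfying \eqref{eq:pmp}. The relations \eqref{eq:pmp} on a window of $n$ steps, with $L_x,L_u=O(r_1)$, give $\lambda_k=O(r_1)$ uniformly in $k$ and $M$.

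After decreasing $r_1$, the minimizer thus lifts to a segment from Step 2, with labels in $\frac12\Q$. At these labels $\partial_aU^+=p_0=\partial_aF_M$ and $\partial_bU^-=q_M=\partial_bF_M$. They form a critical point of the function in braces below, which is strictly convex for large $M$. By the definition of $F_M$,
\begin{equation}\label{eq:local}
c_M(x,y)=\min_{a,b\in\Q}\{U^+(x,a)-F_M(a,b)+U^-(y,b)\},\qquad |x|,|y|\le r_1 .
\end{equation}

\emph{Step 4). The turnpike.} A minimizer from $X'$ to $Y'$ has cost at most $C_0$. So $|x_k|^2\le C_0/(\alpha k_0)$ at some time in $[0,k_0)$ and at some time in $[N-k_0,N)$. Apply \eqref{eq:small} between these times. For a large fixed $k_0$ we get $|x_k|\le r_1/2$ whenever $k_0\le k\le N-k_0$. Now \eqref{eq:factor} follows from \eqref{eq:local}, with
\[
\U^+(x,a)=\min_{|x'|\le r_1}\{c_{k_0}(x,x')+U^+(x',a)\},\qquad
\U^-(y,b)=\min_{|y'|\le r_1}\{U^-(y',b)+c_{k_0}(y',y)\}.
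\]
These functions are bounded, and uniformly Lipschitz in their second arguments.
\end{IEEEproof}

A minimizer from $X'$ to $Y'$ contains a controllable window, and $f_x$ is invertible. It therefore lifts to a unique orbit of $\Phi$. Its \emph{labels} are those of the part between times $k_0$ and $N-k_0$. They lie in $\frac12\Q$ and attain the minimum in \eqref{eq:factor}.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:coord}]
We treat $\xi$. The argument for $\eta$ uses $f(\cdot,u)^{-1}$ in place of $f(\cdot,u)$. Since $X'$ can be enlarged, it suffices to work in its interior.

\emph{Step 1). Infinite horizon minimizers.} By \eqref{eq:small}, $V^+=\lim_Mc_M(\cdot,0)$. Since $\min_bU^-(0,b)=0$, formula \eqref{eq:local} gives $V^+(x)=\min_aU^+(x,a)$ for $|x|\le r_1$. Minimizers for $V^+$ exist by a diagonal argument, and Step 4 above applies to them. Hence
\begin{equation}\label{eq:V}
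V^+(x)=\min_{a\in\Q}\U^+(x,a),\qquad x\in X'.
\end{equation}
Their lifts stay in the ball of radius $r_0$ from time $k_0$ on. By \eqref{eq:decay}, they lie in $\{p=0\}$ from that time on. When the minimizer is unique, denote its entry label by $a^\infty(x)$ and put $\xi(x)=G^{-k_0}(a^\infty(x))$. This does not depend on $k_0$, and it gives the stated formula for $x_k$.

\emph{Step 2). Semiconcavity.} In \eqref{eq:factor} or \eqref{eq:V}, freeze the labels and the first $k_0$ inputs of a minimizer, and vary $x$. This gives a $C^2$ function that touches $c_N(\cdot,y)$, or $V^+$, from above, with locally uniform bounds. By \eqref{eq:pmp} and \eqref{eq:U}, its gradient at the contact point is $-\lambda_0$. So $c_N(\cdot,y)$, $V^+$ and every $v_0$ in Problem~\ref{pb:B} are locally semiconcave and Lipschitz, with uniform constants. At a point of differentiability $\lambda_0$ is determined, and so the minimizer is unique by H2. Together with the reversed argument, this also shows that $c_N$ is continuous on $X\times Y$.

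Let $\Omega^+$ consist of the points where the minimizer for $V^+$ is unique and $D\chi^+(\xi(x))$ is invertible. It has full measure by the theorems of Rademacher and Sard.

\emph{Step 3). Perturbation at a point $\bar x\in\Omega^+$.} We prove slightly more, for later use. For $b\in\Q$ put
\[
w_b(x)=\min_{a\in\Q}\{\U^+(x,a)-F_M(a,b)\}.
\]
This is a minimization over $a$ and the first $k_0$ inputs. At $x=\bar x$, with $F_M$ replaced by $0$, it has a unique minimizer, at which the constraints are inactive. By compactness, all minimizers are close to that one for $x$ near $\bar x$ and large $N$, uniformly in $b$.

Write $\Phi^{-k_0}$ in the coordinates $(a,p)$ as $(\mathsf x(a,p),\mathsf l(a,p))$. The first order conditions say that
\[
x=\mathsf x(a,\partial_aF_M(a,b)),
\]
and $\nabla w_b(x)=-\mathsf l(a,\partial_aF_M(a,b))$ wherever this gradient exists. The map $\mathsf x(\cdot,0)=\chi^+\circ G^{-k_0}$ has an invertible derivative at $a^\infty(\bar x)$. Apply the inverse function theorem. With $F_M$ replaced by $0$, it shows that $\Omega^+$ is open and that $\xi$ is a $C^4$ local diffeomorphism. The map $\xi$ is injective because $\chi^+\circ\xi={\rm Id}$. With $\|F_M\|_{C^2}=\es$, it shows that on a fixed ball $\mathcal O$ around $\bar x$,
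\begin{equation}\label{eq:wb}
a=a^\infty(x)+\es,\qquad \|w_b-V^+\|_{C^2(\mathcal O)}=\es ,
\end{equation}
uniformly in $b$, where $a$ is the minimizer and the constants may depend on $\bar x$.
\end{IEEEproof}

By \eqref{eq:factor}, \eqref{eq:V} and the reversed form of \eqref{eq:V}, we have $c_N(x,y)=V^+(x)+V^-(y)+\es$. All couplings therefore have the same cost up to $\es$.

From now on put
\[
a^\infty=G^{k_0}\circ\xi,\qquad b^\infty=H^{k_0}\circ\eta,\qquad \bar\mu=a^\infty_\#\mu,\qquad\bar\nu=b^\infty_\#\nu .
\]
These measures are absolutely continuous and supported in $\frac12\Q$. Under H4 their densities have bounded variation. Call a quantity \emph{negligible} if it tends to zero as $N\to\infty$ and is $\es$ when H4 holds. A set of Lebesgue measure $\es$ has negligible mass for $\mu$, $\nu$, $\bar\mu$ and $\bar\nu$. Under H4 this follows from the embedding $BV\subset L^{n/(n-1)}$.

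The labels depend on both endpoints, so their laws depend on the unknown coupling. Weak convergence of these laws would not be enough, since it does not control conditional laws. The next lemma gives convergence in total variation.

\begin{lem}\label{lem:tv}
For $\psi\in C(Y)$, let $a_\psi(x)$ be the entry label of the trajectory attaining $v_0(x)$, which is unique for almost every $x$. Then
\[
\int|a_\psi-a^\infty|\,\dd\mu+\|(a_\psi)_\#\mu-\bar\mu\|
\]
is negligible, uniformly in $\psi$. The same holds in reversed time, for exit labels, $b^\infty$ and $\nu$.
\end{lem}

\begin{IEEEproof}
Finitely many balls as in \eqref{eq:wb}, with halved radii, cover all but an arbitrarily small part of $\mu$. Under H4 they can be chosen to cover $X$. By a smooth partition of unity, we may assume that $\mu$ is supported in one halved ball. The first term is then $\es$ by \eqref{eq:wb}.

By \eqref{eq:factor}, $v_0$ is a minimum of the functions $w_b$ plus constants. Therefore $w=v_0-V^+$ satisfies $|\nabla w|\le\delta$ and $\nabla^2w\le\delta I$ on $\mathcal O$, for some positive $\delta=\es$. Test the trace of the positive matrix measure $\delta I-\nabla^2w$ against a cutoff function. This shows that $\nabla w$ has total variation $O(\delta)$ on smaller balls.

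A map in $BV(\R^n)$ with total variation $v$ agrees, for each $t>0$, with a $Ct$-Lipschitz map outside a set of measure $Cv/t$ \cite[Theorem 5.34]{AFP}. Apply this to a cutoff of $\nabla w$, with $t=\sqrt\delta$, and truncate. We obtain a map $s$ with $|s|\le\delta$ and ${\rm Lip}(s)\le C\sqrt\delta$, which equals $\nabla w$ on the halved ball outside a set of measure $C\sqrt\delta$.

The entry label is read from $\Phi^{k_0}(x,-\nabla V^+(x)-\nabla w(x))$. Thus $a_\psi(x)=\mathsf A(x,\nabla w(x))$, where $\mathsf A$ is a $C^2$ map independent of $N$ and $\mathsf A(x,0)=a^\infty(x)$. Outside a set of negligible mass we conclude that $a_\psi=a^\infty\circ\Theta$, where $\Theta-{\rm Id}$ is $O(\delta)$ and has Lipschitz constant $O(\sqrt\delta)$. Extend $\Theta$ to $\R^n$ with the same bounds. If $\mu^h$ is a mollification of $\mu$ at scale $h$, the change of variables formula gives
\[
\|\Theta_\#\mu-\mu\|\le2\|\mu-\mu^h\|+C(\delta/h+\sqrt\delta).
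\]
With $h=\sqrt\delta$, this is negligible.
\end{IEEEproof}

\section{The triangular limit}

We use three lemmas on static transport, which are stated and proved in the Appendix. A \emph{$j$-competitor} of a random pair $(a,b)$ is a pair $(a',b')$ such that $a'$, $b'$ and $(a'_{<j},b'_{<j})$ have the same laws as $a$, $b$ and $(a_{<j},b_{<j})$, respectively.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $\psi$ solve Problem~\ref{pb:B}. Every optimal plan is concentrated on pairs $(x,y)$ such that $y$ attains $v_0(x)$. This $y$ is unique for almost every $x$. So the optimal plan is unique and is induced by a map $S_N$.

\textbf{Items 1) and 2).} Let $x$ have law $\mu$, put $y=S_N(x)$, and let $(a,b)$ be the labels of the optimal trajectory. This trajectory is also optimal in reversed time, for the terminal function $-v_0$ on $X$. Thus Lemma~\ref{lem:tv} applies at both ends.

\emph{Step 1). The labels are optimally coupled.} Define on $\Q$
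\begin{equation}\label{eq:pot}
\tilde\psi(b)=\min_{y\in Y}\{\U^-(y,b)+\psi(y)\},\qquad
\varphi(a)=\max_{b\in\Q}\{F_M(a,b)-\tilde\psi(b)\}.
\end{equation}
Then $\varphi(a)+\tilde\psi(b)\ge F_M(a,b)$ on $\Q^2$. By \eqref{eq:factor}, equality holds at the labels. Hence the labels maximize $\E F_M$ among pairs with the same marginals. This remains true after conditioning on any event.

\emph{Step 2). Expansion at level $j$.} Write
\[
\bar G^M(a)_j=R_j^Ma_j+g_j^+(a_{<j}),\qquad \bar H^M(b)_j=(R_j^M)^\top b_j+g_j^-(b_{<j}).
\]
Integrate \eqref{eq:grad}, first in the blocks after $j$ and then in block $j$. This gives
\begin{equation}\label{eq:expand}
F_M(a,b)=F_M\big((a_{<j},0),(b_{<j},0)\big)
+\rho_j^M\big[b_j^\top R_j^Ma_j+a_j^\top g_j^-(b_{<j})+b_j^\top g_j^+(a_{<j})+\es\big].
\end{equation}

\emph{Step 3). The resonant terms.} We claim that there are bounded measurable functions $\tilde g_j^\pm$, depending on $N$, such that the labels satisfy
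\begin{equation}\label{eq:res}
g_j^-(b_{<j})=\tilde g_j^-(a_{<j})+\es,\qquad g_j^+(a_{<j})=\tilde g_j^+(b_{<j})+\es
\end{equation}
for all $j$, outside an event of negligible probability.

Fix a coordinate vector $e$ in a block $i<j$, and put $\varphi^\circ(a)=\rho_i^{-M}\varphi(a_{<j},0)$. By \eqref{eq:grad}, $\varphi^\circ=\rho_i^{-M}\varphi+\es$. If $a\in\frac12\Q$ and $b$ attains $\varphi(a)$, then for small $h$,
\[
\varphi^\circ(a\pm he)\ge\varphi^\circ(a)\pm h\,e^\top\bar H^M(b)-r,
\]
with a positive constant $r=\es$. Take $h=\sqrt r$. In the notation of Lemma~\ref{lem:dq},
\[
|e^\top\bar H^M(b)-D_h\varphi^\circ(a)|\le D_h\varphi^\circ(a)-D_h\varphi^\circ(a-he)+3\sqrt r .
\]
The right side is nonnegative on all of $\frac12\Q$. Its Lebesgue integral is $\es$, because $D_h\varphi^\circ$ is polynomially bounded and the first two terms cancel except on boundary layers of width $h$. By Markov's inequality, the right side is $\es$ outside a set of measure $\es$. By Lemma~\ref{lem:tv}, the entry label lies in that set with negligible probability.

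Outside these events, $\bar H^M(b)_{<j}$ equals a function of $a_{<j}$ up to $\es$. Also $g_j^-(b_{<j})$ is a polynomial in $\bar H^M(b)_{<j}$, of bounded degree and with polynomially bounded coefficients. This proves the first half of \eqref{eq:res}. For the second half, exchange $a$ and $b$ and use the potential $\max_a\{F_M(a,b)-\varphi(a)\}$.

\emph{Step 4). Conditional optimality.} Condition on the event that \eqref{eq:res} holds for all $j$. This changes all laws by a negligible amount. A $j$-competitor $(a',b')$ then satisfies \eqref{eq:res} at level $j$ too. So the expectations of the two resonant terms in \eqref{eq:expand} agree for the two pairs up to $\es$. The expectations of the first term agree exactly. Step 1 now yields
\begin{equation}\label{eq:cond}
\E[b_j'^\top R_j^Ma_j']\le\E[b_j^\top R_j^Ma_j]+\es .
\end{equation}

\emph{Step 5). Conclusion.} Let $\bar K$ be the triangular map from $\bar\mu$ to $\bar\nu$ with $P=R^M$. Suppose first that H4 holds or that $\Lambda$ is diagonalizable. In the second case $R^{\pm M}$ are bounded. Inequality \eqref{eq:cond} and Lemmas~\ref{lem:tv}, \ref{lem:comp} and \ref{lem:stab} show that
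\begin{equation}\label{eq:close}
\E|b-\bar K(a)|\quad\text{and}\quad\E|b^\infty(y)-\bar K(a^\infty(x))|\quad\text{are negligible.}
\end{equation}

In the remaining case we prove that the second quantity tends to zero. It suffices to treat a subsequence along which all ratios of singular values of each $R_j^M$ converge in $[0,\infty]$. Diagonalize $R_j^M$ by its singular value decomposition, rotating $a_j$ and $b_j$ accordingly. Split each block into sub-blocks of comparable singular values, in decreasing order, and normalize each sub-block by its largest singular value. The new matrices and their inverses are bounded. The rotations do not change the modulus $\md$ of the Appendix.

Apply \eqref{eq:cond} to a competitor for one sub-block, and divide by its normalizing factor. That factor is at least a negative power of $N$. The earlier sub-blocks cancel and the later ones contribute $o(1)$. By Lemmas~\ref{lem:comp} and \ref{lem:stab}, $\E|b^\infty(y)-K'(a^\infty(x))|\to0$, where $K'$ is the triangular map for the refined blocks. The pair $(a^\infty(x),\bar K(a^\infty(x)))$, with $x$ of law $\mu$, satisfies \eqref{eq:cond} without error, because $\bar K_{<j}$ is invertible. The same argument therefore gives $\|\bar K-K'\|_{L^1(\bar\mu)}\to0$, as required.

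Finally, when the earlier blocks are fixed, $a^\infty_j$ and $b^\infty_j$ are translates of $\Lambda_j^{k_0}\xi_j$ and $(\Lambda_j^{k_0})^\top\eta_j$. Translations and positive factors do not change an optimal coupling, and $M+2k_0=N$. Hence $\bar K=H^{k_0}\circ K_N\circ G^{-k_0}$. Since $y=\chi^-(H^{-k_0}(b^\infty(y)))$ and $\chi^-\circ H^{-k_0}$ is Lipschitz on $\Q$, Items 1) and 2) follow.

\textbf{Item 3).} Here $K^P$ denotes the triangular map from $\xi_\#\mu$ to $\eta_\#\nu$, so that $K_N=K^{R^N}$. If all poles are positive, then $R=I$ and Item 1) gives convergence.

In general, the limit points of $R^N$ form a compact group $\mathbb G$. By Lemma~\ref{lem:stab}, $K^P$ is continuous in $P$ as an element of $L^1$. The map $\chi^-$ is injective on $\eta(\Omega^-)$. So if $S_N$ converges, then $K^P=K^I$ for all $P\in\mathbb G$. Thus $K^I$ satisfies \eqref{eq:strict} for a countable dense set of $P\in\mathbb G$, on a common set of full measure. Averaging over Haar measure gives \eqref{eq:strict} with $P_j$ replaced by its mean. This mean is a projection onto $\ker(R_j-I)$, and it is singular if $R_j\ne I$. By Fubini's theorem, any set of positive measure then contains two distinct points whose difference lies in its kernel. This is a contradiction, so $R=I$.
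\end{IEEEproof}

\section{Extracting the controller}

For $\psi\in C(Y)$, define the duality gap
\[
\varepsilon=\mathcal K_N-\int v_0\,\dd\mu+\int\psi\,\dd\nu\ge0 .
\]
The \emph{greedy controller} applies a minimizer in \eqref{eq:bellman} at each step. Its trajectories are those attaining $v_0$. For large $N$, their endpoint $\hat S_N(x)$ is therefore unique for almost every $x$.

\begin{thm}\label{thm:greedy}
Assume H1--H3. Suppose that $\Lambda$ is diagonalizable over $\mathbb C$ and that $G$ and $H$ are linear, as they are for nonresonant poles.

1) If functions $\psi_N$ have gaps $\varepsilon_N=o(\rho_J^N)$, then $\int|\hat S_N-S_N|\,\dd\mu\to0$.

2) Under H4, for large $N$, every $\psi\in C(Y)$ and every $j$,
\[
\int|\eta_j\circ\hat S_N-\eta_j\circ S_N|\,\dd\mu\le C\sqrt{\varepsilon/\rho_j^N}+C\vartheta^N ,
\]
where $C$ and $\vartheta<1$ do not depend on $N$ or $\psi$.

3) Under H4, fix $j$, a unit vector $e$ in block $j$, and any $t>0$. Put $l=e^\top\eta_j$. Let $\psi_N^*$ solve Problem~\ref{pb:B}, and take $\psi_N=\psi_N^*+t\rho_j^Nl$. Then $\varepsilon_N\le Ct\rho_j^N$, but
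\[
\liminf_{N\to\infty}\Big(\int l\,\dd\nu-\int l\,\dd(\hat S_N)_\#\mu\Big)>0 .
\]
\end{thm}

\begin{IEEEproof}
Let $x$ have law $\mu$. Let $y$ and $(a,b)$ be the endpoint and labels of its optimal trajectory, and $\hat y$ and $(\hat a,\hat b)$ those of its greedy trajectory. By Lemma~\ref{lem:tv}, $\E|a-\hat a|$ is negligible, and the laws of $a$ and $\hat a$ differ negligibly from $\bar\mu$. Apply Lemma~\ref{lem:stab} to $(a,\bar K(\hat a))$, with $(\hat a,\bar K(\hat a))$ as the sorted pair. Together with \eqref{eq:close}, this shows that
\begin{equation}\label{eq:two}
\E|b-\bar K(a)|+\E|\bar K(a)-\bar K(\hat a)|\quad\text{is negligible.}
\end{equation}

\textbf{Items 1) and 2).} Define $\tilde\psi$ and $\varphi$ from the given $\psi$ by \eqref{eq:pot}. We have $v_0(x)\le\U^+(x,a)-\varphi(a)$ and $\tilde\psi(b)\le\U^-(y,b)+\psi(y)$. Hence
\[
0\le\varphi(a)+\tilde\psi(b)-F_M(a,b)\le c_N(x,y)+\psi(y)-v_0(x).
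\]
The last expression has mean $\varepsilon$. At $(\hat a,\hat b)$ the middle expression vanishes.

For small $h$, let $\Psi$ be the vector of difference quotients of $\rho_j^{-M}\varphi$, with step $h$, in the coordinate directions of block $j$. It is bounded by \eqref{eq:grad}. Lemma~\ref{lem:dq} and \eqref{eq:grad} give
\[
\E|(R_j^M)^\top b_j-\Psi(a)|+\E|(R_j^M)^\top\hat b_j-\Psi(\hat a)|
\le C\Big(\md(h)+\frac{\varepsilon}{h\rho_j^N}\Big)+\delta_N,
\]
where $\delta_N$ is negligible and does not depend on $h$ or $\psi$. By the first term and \eqref{eq:two}, a bound of the same form holds for $\int|\Psi-(R_j^M)^\top\bar K_j|\,\dd\bar\mu$. By the second term, it then holds for $\E|\hat b_j-\bar K_j(\hat a)|$. By \eqref{eq:two} again, it holds for $\E|\hat b_j-b_j|$.

The endpoint of a trajectory is a Lipschitz function of its exit label and of its coordinate $q$ at time $N-k_0$, which is $\es$. So $|\hat y-y|\le C|\hat b-b|+\es$. Letting $N\to\infty$ and then $h\to0$ proves Item 1).

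Under H4, the reversed form of \eqref{eq:wb} gives
\begin{equation}\label{eq:exit}
b_j=(\Lambda_j^{k_0})^\top\eta_j(y)+\es
\end{equation}
for every minimizer from $X$ to $Y$. Also $\md(h)\le Ch$. Optimizing over $h$ proves Item 2) when $\varepsilon/\rho_j^N$ is small. Otherwise the bound is trivial, since $\eta$ is bounded on $Y$.

\textbf{Item 3).} The perturbation changes $\psi$ and $v_0$ by at most $t\rho_j^N\max_Y|l|$, which bounds the gap. Comparing the two minimizations from the same $x$ gives $l(\hat y)\le l(y)$. If the claim fails, then $\E|l(y)-l(\hat y)|\to0$ along a subsequence.

Let $d=\rho_j^N\Lambda_j^{-M-k_0}e$, regarded as a vector in block $j$, and put $\zeta(b)=b_j^\top R_j^Md$. The length of $d$ is bounded above and away from zero. By \eqref{eq:exit}, $\rho_j^Nl(y)=\rho_j^M(\zeta(b)+\es)$, and likewise for $(\hat y,\hat b)$. Pass to a further subsequence with $R^M\to P$ and $d\to d_\infty\ne0$. Then $\bar K$ tends in $L^1(\bar\mu)$ to the triangular map $K^P$ from $\bar\mu$ to $\bar\nu$. By \eqref{eq:two},
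\begin{equation}\label{eq:both}
\E|\zeta(b)-\zeta(K^P(a))|+\E|\zeta(\hat b)-\zeta(K^P(\hat a))|\to0 .
\end{equation}

Take a greedy trajectory with data $(\hat a,\hat b,\hat y)$ and an optimal one with data $(a',b',y')$, possibly from different initial states. In \eqref{eq:factor}, test each against the exit label and endpoint of the other, and add. The terms $\U^\pm$ and $\psi_N^*$ cancel, leaving
\[
t\rho_j^N\big(l(\hat y)-l(y')\big)\le F_M(\hat a,\hat b)-F_M(a',\hat b)-F_M(\hat a,b')+F_M(a',b').
\]
Suppose that $a'=\hat a-t'd$, with $t'\in(0,t)$ fixed. By \eqref{eq:grad}, the right side is $t'\rho_j^M(\zeta(\hat b)-\zeta(b')+\es)$. Hence
\begin{equation}\label{eq:order}
\zeta(\hat b)\le\zeta(b')+\es .
\end{equation}

Let $E$ be the set where $\bar\mu$ has positive density. Choose $t'$ so small that $E'=E\cap(E+t'd_\infty)$ has positive measure. The laws of $\hat a$ and $a$ tend to $\bar\mu$ in total variation. So, for all $z\in E'$ outside a set of vanishing measure, $z$ is a greedy entry label and $z-t'd$ is an optimal entry label, and the errors in \eqref{eq:both} are $o(1)$ for these two trajectories. Translation is continuous in $L^1$, so \eqref{eq:order} gives
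\[
\big(K_j^P(z)-K_j^P(z-t'd_\infty)\big)^\top P_jd_\infty\le0\quad\text{for almost every }z\in E'.
\]
This contradicts \eqref{eq:strict}.
\end{IEEEproof}

\begin{rem}
Under the hypotheses of Items 2) and 3), a stopping rule based only on the duality gap needs $N\log_2(1/\rho_J)+O(1)$ bits of accuracy to guarantee a fixed small terminal error. The relevant pole is the fastest one, whereas the turnpike rate is set by the slowest.
\end{rem}

\section{Linear systems and examples}\label{sec:ex}

\emph{Linear systems.} Let $f=Ax+Bu$, with $(A,B)$ controllable and $A$ invertible. Let $L=x^\top Q_xx+u^\top Q_uu$, with $Q_x,Q_u>0$. Then $V^\pm(x)=x^\top\Pi^\pm x$ and $\Omega^\pm=\R^n$. Write the closed loop matrix of the regulator as $Z\Lambda Z^{-1}$. The linear coordinates
\[
p=Z^\top(\lambda+2\Pi^+x),\qquad q=Z^{-1}\big(x-\tfrac12(\Pi^++\Pi^-)^{-1}(\lambda+2\Pi^+x)\big)
\]
give \eqref{eq:nf} with $F=p^\top\Lambda q$. Hence $G$ and $H$ are linear, and
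\[
\xi(x)=Z^{-1}x,\qquad\eta(y)=2Z^\top(\Pi^++\Pi^-)y .
\]

\emph{Nonlinear drift.} Let $f=f_0(x)+Bu$ and $L=\ell_1(x)+\ell_2(u)$ satisfy H1, with $\ell_2$ strongly convex. Then \eqref{eq:pmp} gives
\[
\lambda^+=Df_0(x)^{-\top}(\lambda+\nabla\ell_1(x)),\qquad u=(\nabla\ell_2)^{-1}(B^\top\lambda^+).
\]
Thus $\Phi$ is the diffeomorphism $(x,\lambda)\mapsto(f_0(x),\lambda^+)$ followed by a shear, and H2 holds. The nonlinearity need not be small. For instance, consider the single input pendulum
\[
x_1^+=x_1+x_2,\qquad x_2^+=x_2+g\sin(x_1+x_2)+u,\qquad L=|x|^2+u^2,
\]
with any $g\in\R$. It joins any two states in two steps. Theorem~\ref{thm:main} therefore applies to all absolutely continuous marginals with compact supports.

\section{Conclusion}

Under H1--H3, long-horizon optimal transport reduces asymptotically to two regulator problems, which do not involve the marginals, and to conditional transport problems within groups of poles of equal modulus. Under the hypotheses of Theorem~\ref{thm:greedy}, the same poles fix the accuracy required of the Bellman dual. The constants may depend on the dimension, the rate $\vartheta$ has not been optimized, and the coordinates and conditional laws must still be computed. Time-varying systems, input constraints, poles at zero and periodic turnpikes are not covered.

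\section{Appendix}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:nf}]
Orbits of $D\Phi(0)$ satisfy \eqref{eq:pmp} for $(A,B)$ and the quadratic part of $L$. Along complex orbits this gives
\[
{\rm Re}(\lambda_{k+1}^*x_{k+1}-\lambda_k^*x_k)\ge2\alpha(|x_k|^2+|u_k|^2).
\]
Consider the orbit of an eigenvector with eigenvalue of modulus one, or a half orbit with $x_0=0$ that decays forward or backward. The inequality forces $x_k=u_k=0$ along it. Then $\lambda_k=A^\top\lambda_{k+1}$ and $B^\top\lambda_{k+1}=0$, and controllability forces the orbit to vanish. This proves hyperbolicity and transversality.

The stable and unstable subspaces are complementary and Lagrangian. So there are linear symplectic coordinates in which $D\Phi(0)={\rm diag}(\Lambda,\Lambda^{-\top})$, with $\Lambda$ as stated. In them, $\Phi$ has a smooth generating function $p^\top\Lambda q+O(|(q,p)|^3)$ in the sense of \eqref{eq:nf}.

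Conjugate $\Phi$ by the time-one map of a homogeneous polynomial Hamiltonian $W$ of degree $k\ge3$. Up to sign and terms of higher degree, this adds $W(\Lambda q,p)-W(q,\Lambda^\top p)$ to the generating function. Consider the span of the monomials of degree $k$ whose two parts have weights $w$ and $w'$. On it, the two substitutions commute, and their spectra lie on the circles of radii $w$ and $w'$. Their difference is invertible if $w\ne w'$. All unbalanced terms can thus be removed, up to any prescribed degree.

The symplectic Sternberg theorem \cite{BLW} states the following. Given a hyperbolic linear part and an integer $\ell$, there is $k$ such that two $C^\infty$ symplectic germs with this linear part and the same $k$-jet are conjugate by a $C^\ell$ symplectic germ. Apply it with $\ell=4$ to the normalized $\Phi$ and the map generated by its balanced Taylor polynomial.
\end{IEEEproof}

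In the rest of the Appendix, $\bar\mu$ and $\bar\nu$ are absolutely continuous probability measures on a fixed cube, and all random vectors take values in that cube. Constants depend only on $n$ and the cube. Put
\[
\md(h)=\sup_{|z|\le h}\big(\|\bar\mu-\bar\mu(\cdot+z)\|+\|\bar\nu-\bar\nu(\cdot+z)\|\big).
\]
Then $\md(h)\to0$ as $h\to0$, and $\md(h)=O(h)$ for densities of bounded variation.

\begin{lem}\label{lem:dq}
Let $e$ be a unit vector, $h>0$, and $D_h\varphi(a)=(\varphi(a+he)-\varphi(a))/h$. Suppose that $\varphi(a\pm he)\ge\varphi(a)\pm h\zeta-r$, with $r\ge0$. Then
\[
|\zeta-D_h\varphi(a)|\le D_h\varphi(a)-D_h\varphi(a-he)+3r/h .
\]
If $(a,\zeta,r)$ is random, $|D_h\varphi|\le\kappa$, and the law of $a$ is within $\delta$ of $\bar\mu$, then
\[
\E|\zeta-D_h\varphi(a)|\le\kappa(\md(h)+2\delta)+3\E r/h .
\]
\end{lem}

\begin{IEEEproof}
The hypothesis says that $D_h\varphi(a-he)-r/h\le\zeta\le D_h\varphi(a)+r/h$. This gives the first bound. The second follows because the laws of $a$ and $a-he$ differ by at most $\md(h)+2\delta$.
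\end{IEEEproof}

Fix $P$ with $\|P_j\|,\|P_j^{-1}\|\le\kappa$, and let $K=K^P$. Extend the conditional laws, $K$ and $K^{-1}$ measurably to the points where they are undefined, keeping the triangular form. Let $W_j(\sigma,\tau)$ be the maximum of $\E[b_j^\top P_ja_j]$ over couplings of $\bar\mu_\sigma$ and $\bar\nu_\tau$.

Call $(a,b)$ \emph{$\delta$-admissible} if its marginal laws are within $\delta$ of $\bar\mu$ and $\bar\nu$. Call it \emph{$\delta$-sorted} if, in addition,
\[
\E[b_j^\top P_ja_j]\ge\E W_j(a_{<j},b_{<j})-\delta\quad\text{for all }j.
\]
If the law of $a$ is within $\delta$ of $\bar\mu$, then $(a,K(a))$ is $C\kappa\delta$-sorted.

We use two elementary facts. First, by duality, the maximum defining $W_j$ is $C\kappa$-Lipschitz in the two measures for the total variation norm. Second, by the triangle inequality, the conditional laws of two probability measures satisfy
\begin{equation}\label{eq:condtv}
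\int\|\mu'_\sigma-\mu''_\sigma\|\,\dd\mu'\le2\|\mu'-\mu''\| .
\end{equation}

\begin{lem}\label{lem:comp}
Let $(a,b)$ be $\delta$-admissible. Suppose that $\E[b_j'^\top P_ja_j']\le\E[b_j^\top P_ja_j]+\delta$ for every $j$ and every $j$-competitor. Then $(a,b)$ is $C\kappa\delta$-sorted.
\end{lem}

\begin{IEEEproof}
We follow \cite{CGS}. Let $\mu',\nu'$ be the laws of $a,b$. Keep $(\sigma,\tau)=(a_{<j},b_{<j})$, and draw $(a_j',b_j')$ from an optimal coupling of $\mu'_\sigma$ and $\nu'_\tau$. Draw the later blocks from their conditional laws under $\mu'$ and $\nu'$. This is a $j$-competitor. By the two facts above, its value is at least $\E W_j(\sigma,\tau)-C\kappa\delta$.
\end{IEEEproof}

\begin{lem}\label{lem:stab}
Let $(a,b)$ be $\delta$-admissible and $(a',b')$ be $\delta$-sorted, with $\E|a-a'|+\E|b-b'|\le\delta$. Put $\omega_0=0$ and
\[
\omega_j=\E|b_{\le j}-K_{\le j}(a)|+\E|a_{\le j}-K^{-1}_{\le j}(b)| .
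\]
For all $h,h'\in(0,1)$,
\begin{equation}\label{eq:rec}
\omega_j\le\omega_{j-1}+C\kappa^2\Big[\md(h')+\frac1{h'}\Big(\md(h)+\frac{\omega_{j-1}+\delta}{h}\Big)\Big].
\end{equation}
Consequently, $\E|b-K(a)|\to0$ if $\delta\to0$, $\kappa$ is bounded and $\md$ is fixed. Also $\E|b-K(a)|=\es$ if $\delta=\es$, $\kappa$ is polynomially bounded in $N$, and $\md(h)=O(h)$.
\end{lem}

\begin{IEEEproof}
Put $\sigma=a_{<j}$, $\tau=b_{<j}$ and $\gamma=\kappa(\md(h)+(\omega_{j-1}+\delta)/h)$. The three random points
\[
(\sigma,K_{<j}(\sigma)),\qquad(K_{<j}^{-1}(\tau),\tau),\qquad(a'_{<j},b'_{<j})
\]
have mean distances $O(\omega_{j-1}+\delta)$. Let $Z_1,Z_2,Z_3$ be their cells in a cubic grid of side $h$. By averaging over translates, we can choose the grid so that these cells coincide except with probability $O((\omega_{j-1}+\delta)/h)$. For $j=1$ there is just one cell.

For a cell $Z=I\times I'$, let $\bar\mu_Z$ be the law of block $j$ under $\bar\mu$, given that the earlier blocks lie in $I$. Define $\bar\nu_Z$ from $I'$ in the same way. Make arbitrary choices when the condition has zero mass. Averaging the density of $\bar\mu$ over each $I$ changes it by $O(\md(h))$ in $L^1$. By \eqref{eq:condtv}, replacing the conditional laws by those of their cells thus causes a mean error $O(\md(h))$.

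Choose optimal dual potentials for $\bar\mu_Z$ and $\bar\nu_Z$, with
\[
\varphi_Z(a_j)+\psi_Z(b_j)\ge b_j^\top P_ja_j
\]
on the unit neighborhood of the cube. They can be taken bounded by $C\kappa$ and $C\kappa$-Lipschitz. The cell $Z_1$ is a function of $\sigma$, and $Z_2$ is a function of $\tau$. Therefore
\begin{align*}
\E\varphi_{Z_1}(a_j)&=\E\int\varphi_{Z_1}\,\dd\bar\mu_{Z_1}+O(\gamma),\\
\E\psi_{Z_2}(b_j)&=\E\int\psi_{Z_2}\,\dd\bar\nu_{Z_2}+O(\gamma),\\
\E W_j(a'_{<j},b'_{<j})&=\E\Big[\int\varphi_{Z_3}\,\dd\bar\mu_{Z_3}+\int\psi_{Z_3}\,\dd\bar\nu_{Z_3}\Big]+O(\gamma).
\end{align*}
Exchanging the three cells costs $O(\gamma)$. Since $(a',b')$ is $\delta$-sorted and close to $(a,b)$, the slack
\[
r=\varphi_{Z_1}(a_j)+\psi_{Z_1}(b_j)-b_j^\top P_ja_j\ge0
\]
has mean $O(\gamma)$. The same computation applies, with the same grid, when both pairs are replaced by $(a,K(a))$. In that case the three points coincide except with probability $\delta$.

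Apply Lemma~\ref{lem:dq} with step $h'$ to the function $a\mapsto\varphi_{Z_1(a_{<j})}(a_j)$, in each coordinate direction of block $j$. It shows that $P_j^\top b_j$ and $P_j^\top K_j(a)$ are both within $C(\kappa\md(h')+\gamma/h')$, in mean, of the same vector of difference quotients. Multiplying by $P_j^{-\top}$ bounds $\E|b_j-K_j(a)|$. Exchanging the roles of $a$ and $b$ bounds $\E|a_j-K_j^{-1}(b)|$. This proves \eqref{eq:rec}.

Both consequences follow by induction on $j$. We may assume $\delta>0$, and we take $h=(\omega_{j-1}+\delta)^{1/2}$ and $h'=(h+\md(h))^{1/2}$.
\end{IEEEproof}

\end{document}
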